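# A REMARK ON DEMOCRATIC SUBSYSTEMS OF THE TRIGONOMETRIC SYSTEM

Claude

*Autonomous unpublished manuscript*

For a democratic subsystem of the trigonometric system in $L_p$, $2<p<\infty$, the error of the greedy algorithm is at most $C(\log m)^{1/2}$ times the best $m$-term error. We show that the exponent $1/2$ cannot be lowered when $p\ge4$ is an even integer: there is a superdemocratic subsystem which loses a factor $c(\log m)^{1/2}(\log\log m)^{-5/2}$. Every quasi-greedy subsystem admits an exponent smaller than $1/2$, so our example is not quasi-greedy. For $p=4$ we obtain the optimal power of the logarithm in the comparison of hereditary and weighted additive energy.

## 1. Introduction

Fix $2<p<\infty$ and an infinite set $\mathcal N$ of positive integers. The functions $e_n(x):=e^{inx}$, $n\in\mathcal N$, taken in increasing order, form a basis $\mathcal T(\mathcal N)$ of their closed span $L_p(\mathbb T,\mathcal N)$. For $f$ in this space let $G_m(f)$ be the sum of $m$ terms of its Fourier series with coefficients of largest modulus, ties being broken arbitrarily. Let $\sigma_m(f)$ be the $L_p$-distance from $f$ to the $m$-term polynomials with frequencies in $\mathcal N$. The *Lebesgue constant* $\mathcal L_m$ is the least number for which

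$$\|f-G_m(f)\|_p\le \mathcal L_m\,\sigma_m(f)$$

always holds. The basis is *greedy* if $\sup_m\mathcal L_m<\infty$. The following notions are also due to Konyagin and Temlyakov [KT].

**Definition 1.** The system $\mathcal T(\mathcal N)$ is *superdemocratic* if
$$\Big\|\sum_{n\in A}\pm e_n\Big\|_p\ll\Big\|\sum_{n\in A'}\pm e_n\Big\|_p$$
for all signs and all finite $A,A'\subset\mathcal N$ with $\#A=\#A'$. It is *democratic* if this holds when all the signs are plus. It is *quasi-greedy* if $\|G_m(f)\|_p\le C_Q\|f\|_p$ for all $f$ and $m$.

Their characterization of greedy bases takes the following form here (see [KT, Theorem 1 and Section 4.1]).

**Theorem A.** *The basis $\mathcal T(\mathcal N)$ is greedy exactly when it is unconditional, and exactly when*
$$\|f\|_p\ll\|f\|_2,\qquad f\in L_p(\mathbb T,\mathcal N). \tag{1.1}$$

Sets with property (1.1) are the $\Lambda(p)$ sets of Rudin [R]. Thus for trigonometric subsystems democracy can be omitted from the characterization. We ask what remains true if unconditionality is omitted instead.

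For the full trigonometric system $\mathcal L_m\asymp m^{1/2-1/p}$ (see [Te]). Democracy alone reduces this to a logarithm.

**Proposition 1.** *Let $2<p<\infty$. The system $\mathcal T(\mathcal N)$ is democratic if and only if*
$$\Big\|\sum_{n\in A}e_n\Big\|_p\ll(\#A)^{1/2}\quad\text{for all finite }A\subset\mathcal N. \tag{1.2}$$
*In this case it is superdemocratic, and $\mathcal L_m\ll(\log m)^{1/2}$ for $m\ge2$.*

This is known in substance. Dilworth, Soto-Bajo and Temlyakov [DST] proved the same bound for uniformly bounded orthonormal quasi-greedy bases, a class whose existence was shown by Nielsen [N]. General estimates of this kind are given in [BBGHO], where their sharpness is tested on sequence spaces modelled on [KT, Section 3.3]. Those examples are not systems of characters, and we know of no published lower bound for democratic trigonometric subsystems. Our main result is the following.

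**Theorem 1.** *Let $p\ge4$ be an even integer. There is a set $\mathcal N$ such that $\mathcal T(\mathcal N)$ is superdemocratic in $L_p$ and*
$$\mathcal L_m\ge c(p)\,\frac{(\log m)^{1/2}}{(\log\log m)^{5/2}},\qquad m\ge16.$$

A quasi-greedy subsystem cannot behave in this way.

**Proposition 2.** *Let $2<p<\infty$ and let $\mathcal T(\mathcal N)$ be quasi-greedy in $L_p$. Then $\mathcal L_m\ll(\log m)^{1/2-\alpha}$ for $m\ge2$, with some $\alpha=\alpha(p,C_Q)>0$.*

Section 2 contains the proof of Theorem 1. The two propositions are proved in Section 3, and Section 4 concerns additive energy. We do not know whether the iterated logarithm can be removed, or whether Theorem 1 holds for the other $p>2$.

## 2. Proof of Theorem 1

In this section $p=2r$ with an integer $r\ge2$, and $p'$ is the conjugate exponent. All constants depend only on $p$, and all Haar measures are probability measures.

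We first construct an example in which the characters carry weights. It is a tensor product. In each factor a nearly extremal polynomial must combine a constant term with a part having about $q$ frequencies. By varying $q$ from factor to factor we force the coefficients of nearly extremal polynomials to have many different orders of magnitude, which the indicator of a set cannot do. The weights are then removed by random selection.

### 2.1. Weighted systems

Let $\Gamma$ be a finite abelian group. For $\xi\in\Gamma$ let $e_\xi$ be the corresponding character of the dual group. A *weighted system* is a finite set $B$ with a frequency map $\xi:B\to\Gamma$ and weights $\nu(b)>0$. We put $\nu(A):=\sum_{b\in A}\nu(b)$ and associate with the system the operator
$$T:\ell_2(B)\to L_p,\qquad Tz:=\sum_b\nu(b)^{1/2}z_b\,e_{\xi(b)}.$$

A *relation* is a tuple $(b^1,\dots,b^p)$ with
$$\xi(b^1)+\dots+\xi(b^r)=\xi(b^{r+1})+\dots+\xi(b^p).$$
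The quantity $\|Tz\|_p^p$ expands as a sum over relations. In particular, replacing the coefficients of a polynomial by their moduli does not decrease its $L_p$-norm. We refer to this as the *majorant property*.

### 2.2. One factor

Let $\zeta$ be a standard real Gaussian variable. Put
$$w:=\|\zeta\|_p^2,\qquad \kappa:=\max_{a^2+b^2=1}\|a\sqrt w+b\zeta\|_p .$$
Since $w^r=(p-1)!!$, we have $1<w<p-1$. For small $b$,
$$\|a\sqrt w+b\zeta\|_p^p=w^r+rw^{r-1}(p-1-w)b^2+O(b^4).$$
Hence $\kappa>\sqrt w$, and the maximum is attained at some $a_0,b_0>0$. Set $\epsilon:=\min(1,\kappa-\sqrt w)$.

Let $q$ be a large prime, $G:=\mathbb Z_q^r$, and
$$E:=\{(t,t^3,\dots,t^{2r-1}):\ t\in\mathbb Z,\ |t-q/2|<q/(4r)\}\subset G.$$
Then $E=-E$ and $\#E\asymp q$. This variant of a standard construction from coding theory has the following *pairing property*: if $j\le p$ elements of $E$ have sum zero, then they split into pairs of opposite elements.

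Indeed, for odd $j$ the first coordinates cannot add up to a multiple of $q$. For even $j$, Newton's identities show that the odd elementary symmetric functions of the parameters $t_1,\dots,t_j$ vanish modulo $q$. Thus $\prod(X-t_i)$ is an even polynomial, and its roots are nonzero.

We define a weighted system $\widetilde B$ whose group is a product of copies of $G$ indexed by $(j,h)\in\{1,2\}\times\{0,\dots,q\}$. It is the disjoint union of:

- one element $o$, with frequency $0$ and weight $w$;
- for each $(j,h)$, a copy $E_{j,h}$ of $E$, placed in the factor $(j,h)$, with weights $1$;
- one copy of $G$, again denoted by $G$, placed in the factor $(1,0)$, with weights $\epsilon^2q^{1-r}$.

The system we actually use is
$$B:=\{o\}\cup E_{1,0}\cup E_{2,0}\cup G,$$
whose group is $G^2$. The larger system serves to estimate it. Denote the two operators by $T$ and $\widetilde T$.

We record two estimates. Let $v$ be a unit vector supported on copies of $E$, and let $Z=\widetilde Tv$. By the pairing property and the Cauchy–Schwarz inequality,
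$$\Big|\int Z^i\,\overline Z^{\,j}\Big|\le\mathbb E\zeta^{i+j},\qquad i+j\le p. \tag{2.1}$$
If $v$ is a positive constant on one copy of $E$ and zero elsewhere, then $Z$ is real. In this case, counting tuples made of distinct pairs shows that the integral is at least $(1-C/q)\mathbb E\zeta^{i+j}$.

Next let $u$ be supported on $G$, and let $H=Tu$. Then $\|H\|_2=\epsilon q^{(1-r)/2}\|u\|$ and $\|H\|_\infty\le\epsilon q^{1/2}\|u\|$. Therefore
$$\|H\|_s\le\epsilon\,q^{1/2-r/s}\|u\|,\qquad 2\le s\le\infty. \tag{2.2}$$

**Lemma 2.1.** *There is $c_0>0$ such that the following holds for all large $q$.*

(a) *We have $1\le\|T\|\le C$ and $\|\widetilde T\|\le(1+C/q)\|T\|$.*

(b) *If $z_o=0$, or if $z$ vanishes on $E_{1,0}$, then $\|\widetilde Tz\|_p\le(1-c_0)\|\widetilde T\|\,\|z\|$.*

*Proof.* The bounds for $\|T\|$ follow from $w>1$, (2.1) and (2.2). To estimate $\|\widetilde T\|$ we may assume $z\ge0$. Write $\widetilde Tz=F+Z$, where $Z$ collects the copies of $E$ other than $E_{1,0}$. The functions $F$ and $Z$ are independent, and all their mixed moments are nonnegative. Replace the coefficient vector of $Z$ by a nonnegative constant vector on $E_{2,0}$ of the same norm. By (2.1) and the sentence after it, this retains at least the fraction $1-C/q$ of each term in the expansion of $\int|F+Z|^p$. This proves (a).

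Now let $\|z\|=1$. If $z_o=0$, then $\|\widetilde Tz\|_p\le\sqrt w+\epsilon\le\kappa$.

If $z$ vanishes on $E_{1,0}$, write $\widetilde Tz=F+H$, where $H=Tu$ comes from $G$. These two functions are independent. By (2.1) we have $\|F\|_p\le\kappa(1-\|u\|^2)^{1/2}$, and by (2.2) we have $\|H\|_{p-1}=o(1)$ as $q\to\infty$. Hence, uniformly in $z$,
$$\|\widetilde Tz\|_p^p\le\kappa^p(1-\|u\|^2)^r+\epsilon^p\|u\|^p+o(1)\le\kappa^p+o(1).$$

It remains to show that $\|T\|\ge\kappa+c$. Let $0<\delta\le1/2$. Take $z_o=a_0\sqrt{1-\delta^2}$. On $E_{1,0}$ and on $G$ take positive constant vectors of norms $b_0\sqrt{1-\delta^2}$ and $\delta$, and put $z=0$ elsewhere. Again write $Tz=F+H$. As a function on the dual of $G$, $H$ equals $\epsilon\delta\sqrt q$ at the origin and vanishes elsewhere. The function $F$ is real and $F(0)\gg\sqrt q$. Thus
$$\|Tz\|_p^p\ge\|F\|_p^p+pq^{-r}F(0)^{p-1}H(0)\ge(1-\delta^2)^r(\kappa^p-o(1))+c\delta .$$
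A small fixed $\delta$ gives the claim. □

**Lemma 2.2.** *There is $\eta>0$ with the following property for all large $q$. Let $U$ be a diagonal unitary operator on $\ell_2(\widetilde B)$ whose entries are $1$ at $o$ and $e^{i\theta}$ on $E_{1,0}$, where $|\sin\theta|\ge1/2$. Then*
$$\|\widetilde TU\widetilde T^*\|_{L_{p'}\to L_p}\le(1-\eta)\|\widetilde T\|^2 .$$

*Proof.* Put $\tau:=\|\widetilde T\|$. Call a unit vector $z$ *nearly extremal* if $\|\widetilde Tz\|_p>(1-\eta)\tau$. We claim that for small $\eta$ the vectors $z$ and $Uz$ cannot both be nearly extremal. We may assume $z_o\ge0$.

Define $z^\sharp_b:=\overline{z_{-b}}$, where negation acts within each part of $\widetilde B$. Write $z=x+iy$ with $x^\sharp=x$ and $y^\sharp=y$. Then $\|x\|^2+\|y\|^2=1$, $y_o=0$, and the functions $\widetilde Tx$, $\widetilde Ty$ are real. By Lemma 2.1(b),
$$\|\widetilde Tz\|_p^2\le\|\widetilde Tx\|_p^2+\|\widetilde Ty\|_p^2\le\tau^2(1-c_0\|y\|^2).$$
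So if $z$ is nearly extremal, then $\|z-z^\sharp\|\ll\sqrt\eta$. The same applies to $Uz$, since $(Uz)_o=z_o$.

Suppose both vectors are nearly extremal, and let $v$ be the restriction of $z$ to $E_{1,0}$. Then
$$\|v-v^\sharp\|\ll\sqrt\eta,\qquad\|e^{i\theta}v-e^{-i\theta}v^\sharp\|\ll\sqrt\eta,$$
whence $\|v\|\ll\sqrt\eta$. But Lemma 2.1(b) gives $\|\widetilde Tz\|_p\le(1-c_0+\|v\|)\tau$. For small $\eta$ this is a contradiction, and the claim follows.

Finally, let $\|g\|_{p'}=1$ and write $\widetilde T^*g=\rho z$ with $\rho\ge0$ and $\|z\|=1$. Then $\rho=|\langle\widetilde Tz,g\rangle|\le\|\widetilde Tz\|_p$, and so
$$\|\widetilde TU\widetilde T^*g\|_p\le\|\widetilde Tz\|_p\,\|\widetilde TUz\|_p\le(1-\eta)\tau^2.\qquad □$$

### 2.3. Regular relations

Put $R:=\log q$ and let $1\le d\le R$. Given a probability vector $P$ on $B$, define the *size* of a point $b$ of its support by
$$\ell(b):=\log\frac{\nu(b)}{P(b)} .$$
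Note that $\ell\ge0$ outside $G$. We call $b$ *admissible* in the following three cases:

- $b=o$ and $\ell(b)\le d$;
- $b\in E_{1,0}\cup E_{2,0}$ and $\ell(b)\le R+d$;
- $b\in G$ and $|\ell(b)-R|\le d$.

Now let $P^1,\dots,P^p$ be probability vectors on $B$. The *mass* of a relation $(b^1,\dots,b^p)$ is
$$\prod_{s=1}^p\big(\nu(b^s)P^s(b^s)\big)^{1/2}.$$
We consider only relations of positive mass, and compute the size of $b^s$ from $P^s$. Two entries *cancel* if they are equal and lie on different sides of the relation, or are opposite and lie on the same side.

A relation is *regular* if all its entries are admissible and at least one of the following holds:

(i) no entry is in $G$, and the entries other than $o$ split into cancelling pairs in each of which the sizes differ by at most $d$;

(ii) every entry other than $o$ lies in $E_{1,0}\cup G$ and has size at least $R-d$.

**Lemma 2.3.** *The total mass of all relations is at most $\|T\|^p$. The total mass of the irregular ones is at most $Ce^{-d/4}$.*

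*Proof.* For $D\subset B$ put $f_D^s:=T(1_D\sqrt{P^s})$. The relations with $b^s\in D_s$ for all $s$ have total mass
$$\int f^1_{D_1}\cdots f^r_{D_r}\,\overline{f^{r+1}_{D_{r+1}}\cdots f^p_{D_p}} .$$
Since $\|f_D^s\|_p\le\|T\|P^s(D)^{1/2}$, Hölder's inequality gives the first assertion.

If all sizes on $D$ are less than $R-d$, then $\nu(D)\le qe^{-d}$, and hence
$$\|f_D^s\|_\infty\le q^{1/2}e^{-d/2}. \tag{2.3}$$

Consider first the relations with an inadmissible entry. Since $\nu(B)\ll q$, the points whose size is too large have probability $O(e^{-d})$. If $D\subset G$ consists of the points whose size is too small, then (2.2) and (2.3) give
$$\|f_D^s\|_p^p\le\|f_D^s\|_\infty^{p-2}\|f_D^s\|_2^2\le e^{-d(r-1)},$$
so that $\|f_D^s\|_p\le e^{-d/4}$. By Hölder's inequality these relations have mass $O(e^{-d/4})$.

Consider next an irregular relation with admissible entries, none of them in $G$. By the pairing property its entries other than $o$ split into cancelling pairs. In one of these pairs the ratio of the two probabilities exceeds $e^d$. The sum
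$$\sum_b\big(P^s(b)P^{s'}(\pm b)\big)^{1/2}$$
is at most $1$, and the part where the ratio exceeds $e^d$ in either direction is at most $2e^{-d/2}$. There are boundedly many ways to choose the positions of $o$ and the pairing. Thus these relations have mass $O(e^{-d/2})$.

Each remaining irregular relation has an entry $b^s\in G$ and an entry $b^{s'}\in D$. Here $D$ is either $E_{2,0}$ or the set of points of $E_{1,0}$ of size less than $R-d$. By (2.2), $\|f_G^s\|_r\le q^{-1/2}$. We use independence and $q\ge e^d$ in the first case, and (2.3) in the second, to get
$$\|f_G^sf_D^{s'}\|_r\ll e^{-d/2}.$$
Hölder's inequality, with the other $p-2$ factors in $L_p$, completes the proof. □

### 2.4. The product system

Let $n$ be large, and let $d$ be the power of two with $8rn\le d<16rn$. For every integer $j$ with $d\le2^j\le2^n$ choose $\lceil n/\eta\rceil$ distinct primes $q$ such that
$$2^j\le\log q\le\tfrac32\,2^j .$$
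Chebyshev's estimates show that there are enough of them. List all the chosen primes as $q_1,\dots,q_k$, and put $R_i:=\log q_i$ and $Q:=q_1\cdots q_k$. Then
$$k\asymp n^2,\qquad\log Q\ll n2^n. \tag{2.4}$$

Let $B_i,\nu_i,T_i,\widetilde B_i,\widetilde T_i$ be the objects of 2.2 for $q=q_i$. The set $\mathbf B:=\prod B_i$, with product frequencies and product weights $\nu$, is a weighted system. Its group is $\prod\mathbb Z_{q_i}^{2r}\cong\mathbb Z_Q^p$. Put
$$\mathbf T:=\bigotimes T_i,\qquad\widetilde{\mathbf T}:=\bigotimes\widetilde T_i,\qquad K:=\prod\|T_i\|.$$
Product vectors show that $\|\mathbf T\|\ge K$. Since $q_i\ge e^d\ge k$, Lemma 2.1(a) gives $\prod\|\widetilde T_i\|\ll K$.

The next lemma is the main step of the proof.

**Lemma 2.4.** *For every $A\subset\mathbf B$,*
$$\Big\|\sum_{\beta\in A}\nu(\beta)e_{\xi(\beta)}\Big\|_p\le Cn^22^{-n/2}K\,\nu(A)^{1/2}.$$

*Proof.* Let $A\ne\emptyset$, and let $P:=1_A\nu/\nu(A)$. We must estimate $\|\mathbf T\sqrt P\|_p$.

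Factor $P(\beta)$ into the conditional probabilities $P(\beta_i\mid\beta_1,\dots,\beta_{i-1})$. Let $\ell_i(\beta)$ be the size of $\beta_i$ with respect to this conditional distribution. Then
$$\sum_{i=1}^k\ell_i(\beta)=\log\nu(A),\qquad\beta\in A. \tag{2.5}$$

The number $\|\mathbf T\sqrt P\|_p^p$ is a sum over the relations $(\beta^1,\dots,\beta^p)\in A^p$. Each term is the product over $i$ of the masses of the relations $(\beta_i^1,\dots,\beta_i^p)$. The $i$-th mass is computed from conditional distributions which depend only on the earlier coordinates. We sum over the coordinates in the order $k,k-1,\dots,1$ and apply Lemma 2.3 each time. This gives
$$\|\mathbf T\sqrt P\|_p^p\le\Sigma+Cke^{-d/4}K^p\le\Sigma+C2^{-rn}K^p, \tag{2.6}$$
where $\Sigma$ is the contribution of the tuples which are regular in every coordinate.

We now record the sizes in the additional copies of $E$. Put $W:=d\sqrt k$. For $x=h+s$, with an integer $h\ge0$ and $0\le s<1$, let $\varphi(x)$ be the sequence with entries $\cos(\pi s/2)$ at $h$, $\sin(\pi s/2)$ at $h+1$, and zero elsewhere. This is a nonnegative unit vector, and $\varphi$ has Lipschitz constant $\pi/2$. Hence
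$$\langle\varphi(x),\varphi(x')\rangle\ge1-2|x-x'|^2. \tag{2.7}$$

To an admissible $b\in B_i$ of size $\ell$ we assign a unit vector $\psi_i(b,\ell)\in\ell_2(\widetilde B_i)$. If $b=o$ or $b\in G$, it is the coordinate vector at $b$. If $b\in E_{j,0}$, it is supported on the copies of $b$ in $E_{j,0},E_{j,1},\dots$, and its entries there form the sequence
$$\varphi\big(\max\{0,(R_i-d-\ell)/W\}\big).$$
Define
$$a:=\sum_\beta P(\beta)^{1/2}\bigotimes_{i=1}^k\psi_i(\beta_i,\ell_i(\beta)),$$
where the sum is over those $\beta\in A$ all of whose coordinates are admissible. The summands have disjoint supports, so $\|a\|\le1$.

Expand $\|\widetilde{\mathbf T}a\|_p^p$ over tuples $(\beta^1,\dots,\beta^p)$. All terms are nonnegative, and each is a product over the coordinates. A coordinate relation of type (ii) keeps its mass, since all its entries stay in $B_i$. For one of type (i), we get a relation in $\widetilde B_i$ whenever the two entries of each cancelling pair are moved to the same copy of $E$. By (2.7), these relations together have at least $(1-2/k)^r$ times the original mass. Consequently
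$$\Sigma\le(1-2/k)^{-rk}\|\widetilde{\mathbf T}a\|_p^p\ll\|\widetilde{\mathbf T}a\|_p^p. \tag{2.8}$$

The gain is that (2.5) now restricts the support of $a$. Define $\lambda_i$ on $\widetilde B_i$ to be $0$ at $o$, $R_i$ on $G$, and $R_i-hW$ on $E_{j,h}$. On the support of $\psi_i(b,\ell)$ we have $|\lambda_i-\ell|\le d+W$. Thus, with $\lambda:=\sum\lambda_i$, the vector $a$ is supported where
$$|\lambda-\log\nu(A)|\le\Delta:=k(d+W)\ll n^4 .$$

We estimate such vectors by the $TT^*$ argument familiar from Fourier restriction theory [S]. The function
$$\Phi(x):=\Big(\frac{\sin(x/2\Delta)}{x/2\Delta}\Big)^2=\Delta\int_{|t|\le1/\Delta}(1-\Delta|t|)e^{itx}\,dt$$
is nonnegative, and is at least $1/2$ on $[-\Delta,\Delta]$. Let $U_i(t)$ be multiplication by $\exp(\sqrt{-1}\,t\lambda_i)$. Since $p'\le p$, Minkowski's inequality bounds the $L_{p'}\to L_p$ norm of a tensor product by the product of the norms (see [Be]). So for $\|g\|_{p'}=1$,
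$$|\langle\widetilde{\mathbf T}a,g\rangle|^2\le2\big\langle\Phi(\lambda-\log\nu(A))\widetilde{\mathbf T}^*g,\widetilde{\mathbf T}^*g\big\rangle\le2\Delta\int_{|t|\le1/\Delta}\prod_{i=1}^k\|\widetilde T_iU_i(t)\widetilde T_i^*\|\,dt .$$

The integrand is always $O(K^2)$. If $\frac\pi42^{-n}\le|t|\le1/\Delta$, there is $j$ with $d\le2^j\le2^n$ and $\pi/4\le2^j|t|\le\pi/2$. Each of the primes chosen for this $j$ satisfies $\pi/4\le|t|R_i\le3\pi/4$. By Lemma 2.2 the integrand is then $O((1-\eta)^{n/\eta}K^2)=O(e^{-n}K^2)$. Therefore
$$\|\widetilde{\mathbf T}a\|_p^2\ll(\Delta2^{-n}+e^{-n})K^2\ll n^42^{-n}K^2 .$$
Together with (2.6) and (2.8) this proves the lemma. □

### 2.5. Removing the weights

We use random selection, as in the work of Bourgain [Bo] and Talagrand [Ta]. The adaptive approximation below, and the use of one exponential estimate with two values of the parameter, follow the scheme of Burstein, Iosevich and Krause [BIK].

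Let $\Gamma_0:=\mathbb Z_Q^p$, and let $K_0:=Cn^22^{-n/2}K$ be the constant of Lemma 2.4. For $\gamma\in\Gamma_0$ put
$$\mu(\gamma):=K_0^{-2}\sum_{\xi(\beta)=\gamma}\nu(\beta).$$
Then $\|\sum_{\gamma\in A}\mu(\gamma)e_\gamma\|_p\le\mu(A)^{1/2}$ for all $A\subset\Gamma_0$. In particular $\mu(\gamma)\le1$. Taking $A=\{|\hat g|>t\}$ and using the majorant property, we get $t\mu(A)\le\|g\|_{p'}\mu(A)^{1/2}$, that is,
$$\mu\{|\hat g|>t\}\le t^{-2}\|g\|_{p'}^2. \tag{2.9}$$
On the other hand $\|\mathbf T^*\|\ge K$, so there is $g_*$ with
$$\|g_*\|_{p'}=1,\qquad\sum_\gamma\mu(\gamma)|\hat g_*(\gamma)|^2\gg n^{-4}2^n. \tag{2.10}$$

Put $M:=\#\Gamma_0$, $\Gamma:=\Gamma_0\times\mathbb Z_M$ and $N:=\#\Gamma=M^2$.

**Lemma 2.5.** *For large $n$ there is $\Lambda\subset\Gamma$ such that*
$$\Big\|\sum_{\gamma\in A}e_\gamma\Big\|_p\ll(\#A)^{1/2}\quad\text{for all }A\subset\Lambda, \tag{2.11}$$
*and some nonzero polynomial $f$ with nonnegative coefficients and spectrum in $\Lambda$ satisfies*
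$$\|f\|_p\gg n^{-2}2^{n/2}\|f\|_2. \tag{2.12}$$

*Proof.* Include each $(\gamma,h)\in\Gamma$ in $\Lambda$ independently, with probability
$$\delta(\gamma,h):=\mu(\gamma)M^{1/r-1}\le N^{-1/4}.$$

For a function $g(x,y)$ on the dual of $\Gamma$, let $g_h(x)$ be its Fourier coefficients in $y$. By Minkowski's inequality and the comparison of the $L_2$ and $L_{p'}$ norms on $M$ points,
$$\sum_h\|g_h\|_{p'}^2\le\Big\|\Big(\sum_h|g_h|^2\Big)^{1/2}\Big\|_{p'}^2\le M^{1-1/r}\|g\|_{p'}^2 .$$
Applying (2.9) to each $g_h$, or alternatively using Parseval's identity, we obtain
$$\delta\{|\hat g|>t\}\le t^{-2}\min\big(\|g\|_{p'}^2,\ N^{-1/4}\|g\|_2^2\big). \tag{2.13}$$

Let $u:=(2p)'$ and $0<t\le1$. We claim that there is a family $\mathcal V_t$ of at most $N^{C_1/t^2}$ subsets of $\Gamma$ with the following property: whenever $\|g\|_u\le1$, some $V\in\mathcal V_t$ satisfies
$$\{|\hat g|>t\}\subset V\subset\{|\hat g|>t/3\}. \tag{2.14}$$

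We use the inequality
$$\Big\|\frac{F+F'}2\Big\|_u^2+(u-1)\Big\|\frac{F-F'}2\Big\|_u^2\le\frac{\|F\|_u^2+\|F'\|_u^2}2,\qquad1<u\le2$$
(see [BCL]). It shows that if $F'$ has least norm in a convex set containing $F$, then
$$\|F\|_u^2\ge\|F'\|_u^2+\tfrac{u-1}2\|F-F'\|_u^2 .$$

Start with $\mathcal C_0:=L_u$, and let $F_j$ denote the element of least norm in $\mathcal C_j$. If $|\hat g(\gamma)-\hat F_j(\gamma)|>t/3$ for some $\gamma\in\Gamma$, choose $\omega\in\{\pm1,\pm i\}$ so that
$$\mathcal C_{j+1}:=\{F\in\mathcal C_j:\ \operatorname{Re}\omega(\hat F(\gamma)-\hat F_j(\gamma))\ge t/6\}$$
still contains $g$. Then $\|F_{j+1}-F_j\|_u\ge t/6$ and $\|F_{j+1}\|_u\le1$. So the process stops after $O(t^{-2})$ steps. The last $F_j$ is determined by the list of pairs $(\gamma,\omega)$, and $V:=\{|\hat F_j|>2t/3\}$ satisfies (2.14). This proves the claim.

For fixed $V$ and $\theta>0$ we have $\mathbb E\exp(\theta\,\#(\Lambda\cap V))\le\exp(e^\theta\delta(V))$. By Markov's inequality and the union bound, with probability $1-o(1)$,
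$$\theta\,\#(\Lambda\cap V)\le e^\theta\delta(V)+(C_1+1)t^{-2}\log N$$
for all $t=1,\frac12,\frac14,\dots$, all $V\in\mathcal V_t$, and both $\theta=1$ and $\theta=\frac18\log N$.

Fix such a $\Lambda$. By (2.13), (2.14) and homogeneity, for all $g$ and all $t>0$,
$$t^2\,\#\{\gamma\in\Lambda:|\hat g(\gamma)|>t\}\ll\min\big(\|g\|_{p'}^2+\|g\|_u^2\log N,\ \ N^{-1/8}\|g\|_2^2+\|g\|_u^2\big).$$
Let $A\subset\Lambda$ be nonempty and $F:=(\#A)^{-1/2}\sum_{\gamma\in A}e_\gamma$. Summing the decreasing rearrangement of $|\hat g|$ over $A$ gives
$$|\langle F,g\rangle|\ll\min\big(\|g\|_{p'}+(\log N)^{1/2}\|g\|_u,\ \ N^{-1/16}\|g\|_2+\|g\|_u\big). \tag{2.15}$$

Put $Y:=(\log N)^r$. Let $X_1$ and $X_2$ be the $L_p$-norms of the restrictions of $F$ to $\{|F|>Y\}$ and $\{|F|\le Y\}$.

Take first $g=|F|^{p-2}F\,1_{\{|F|>Y\}}$. Its support has measure at most $Y^{-2}$, so
$$\|g\|_u\le Y^{-1/p}\|g\|_{p'}=(\log N)^{-1/2}X_1^{p-1}.$$
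The first bound in (2.15) gives $X_1^p\ll X_1^{p-1}$.

Take next $g=|F|^{p-2}F\,1_{\{|F|\le Y\}}$. Then $\|g\|_2\le Y^{p-2}$ and $\|g\|_u\le X_2^{p-1}$. The second bound gives $X_2^p\ll1+X_2^{p-1}$. Thus $\|F\|_p\ll1$, which is (2.11).

For (2.12) take $g(x,y):=M^{1/p'}g_*(x)1_{\{y=0\}}$. Then $\|g\|_{p'}=1$ and $\hat g(\gamma,h)=M^{-1/p}\hat g_*(\gamma)$. The expectation of $\sum_\Lambda|\hat g|^2$ is the sum in (2.10). Its variance is at most its expectation, because $|\hat g|\le1$. Hence $\sum_\Lambda|\hat g|^2\gg n^{-4}2^n$ with probability $1-o(1)$.

The polynomial $f:=\sum_{\gamma\in\Lambda}\hat g(\gamma)e_\gamma$ satisfies $\|f\|_2^2=\langle f,g\rangle\le\|f\|_p$, and therefore (2.12). It remains to replace its coefficients by their moduli. □

### 2.6. Passing to the integers

Represent each element of $\Gamma=\mathbb Z_Q^p\times\mathbb Z_M$ by its vector $(x_0,\dots,x_p)$ of least nonnegative residues, and send it to the integer $\sum_jx_j(rM)^j$. No carries occur when $r$ such integers are added. So their sum determines the corresponding sum in $\Gamma$, and each element of $\Gamma$ arises from at most $r^{p+1}$ integer sums.

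Let $f$ be a polynomial with nonnegative coefficients and frequencies in $\Gamma$, and let $f^\circ$ be its image on $\mathbb T$. Comparing the coefficients of the $r$-th powers, we get
$$\|f^\circ\|_p^p\le\|f\|_p^p\le r^{p+1}\|f^\circ\|_p^p .$$
Thus for every large $n$ there is a set $\Lambda_n\subset\mathbb Z$ with properties (2.11) and (2.12). By (2.4),
$$\#\Lambda_n\le\exp(C_2n2^n). \tag{2.16}$$

Translate the sets $\Lambda_n$ into distinct dyadic intervals of positive integers, and let $\mathcal N$ be their union. If $f_n$ has spectrum in $\Lambda_n$, the Littlewood–Paley theorem gives $\|\sum f_n\|_p^2\ll\sum\|f_n\|_p^2$. So (2.11) implies (1.2). By the majorant property and $\|\cdot\|_p\ge\|\cdot\|_2$, the system $\mathcal T(\mathcal N)$ is superdemocratic.

Since $\mathcal L_m\ge1$, we may assume that $m$ is large. Take the largest $n$ with $\exp(C_2n2^n)\le m$. Then
$$n^{-2}2^{n/2}\asymp(\log m)^{1/2}(\log\log m)^{-5/2}. \tag{2.17}$$

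Let $f$ have spectrum in $\Lambda_n$ and satisfy (2.12). By Khinchin's inequality we can split its terms into two groups, $f=f_1+f_2$, so that $\|f_1-f_2\|_p\ll\|f\|_2$. We may assume $\|f_1\|_p\ge\|f\|_p/2$.

We finish with the device of [KT, Section 2]. Choose $A\subset\mathcal N$ with $\#A=m$ which contains the spectrum of $f_2$ and misses that of $f_1$. Put $g:=f_1+t\sum_{j\in A}e_j$ with $t$ large. Then $g-G_m(g)=f_1$, while $\sigma_m(g)\le\|f_1-f_2\|_p$. Hence $\mathcal L_m\gg n^{-2}2^{n/2}$, and Theorem 1 follows from (2.17).

## 3. Upper estimates

Here $2<p<\infty$ is arbitrary, and constants may also depend on the democracy or quasi-greedy constant.

### 3.1. Democracy implies a logarithmic bound

We prove Proposition 1. The set $\mathcal N$ contains a lacunary sequence, and subsets of that sequence satisfy (1.2). So democracy implies (1.2).

Conversely, assume (1.2). By convexity the same estimate holds with arbitrary coefficients of modulus at most $1$. Together with $\|\cdot\|_p\ge\|\cdot\|_2$ this gives superdemocracy.

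Let $F$ have at most $2m$ terms, with coefficients of moduli $c_1\ge c_2\ge\dots$. Let $F_j$ collect the terms with ranks in $[2^j,2^{j+1})$. There are $J\ll\log m$ such blocks, and
$$\sum_j\|F_j\|_p^2\ll\sum_j2^jc_{2^j}^2\ll\|F\|_2^2. \tag{3.1}$$
Hence
$$\|F\|_p\ll(\log m)^{1/2}\|F\|_2. \tag{3.2}$$

Now let $g$ be an $m$-term approximant to $f$. Since $G_m(f)$ is a best $m$-term approximant in $L_2$,
$$\|g-G_m(f)\|_2\le2\|f-g\|_2\le2\|f-g\|_p .$$
Applying (3.2) to $F=g-G_m(f)$ gives $\mathcal L_m\ll(\log m)^{1/2}$. □

### 3.2. Superdemocracy does not imply quasi-greediness

We prove Proposition 2. The use of uniform convexity goes back to Gurarii and James. For its application to quasi-greedy bases see [GW] and [AAGHR].

When all coefficients have equal moduli, every subsum is a greedy approximant. So for any signs,
$$\Big\|\sum_{n\in A}e_n\Big\|_p\le2C_Q\Big\|\sum_{n\in A}\pm e_n\Big\|_p .$$
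Averaging over the signs gives (1.2), and therefore (3.1).

Let $x$ and $y$ be sums of some of the blocks $F_j$, with all blocks of $x$ preceding those of $y$. Then $x$ is a greedy approximant of $x-y$, so $\|x\|_p\le C_Q\|x-y\|_p$. Suppose $\|x\|_p,\|y\|_p\le b$. Then either $\|x\|_p\le b/2$ or $\|x-y\|_p\ge b/(2C_Q)$. By the uniform convexity of $L_p$, in both cases
$$\|x+y\|_p\le2^{1-\alpha}b$$
with some $\alpha=\alpha(p,C_Q)\in(0,1/2)$. By induction, a sum of at most $2^i$ blocks of norm at most $b$ has norm at most $2^{i(1-\alpha)}b$.

By (3.1), the $l$-th largest of the numbers $\|F_j\|_p$ is $O(l^{-1/2}\|F\|_2)$. Grouping the blocks according to $2^i\le l<2^{i+1}$, we obtain
$$\|F\|_p\ll\sum_{2^i\le J}2^{i(1/2-\alpha)}\|F\|_2\ll(\log m)^{1/2-\alpha}\|F\|_2 .$$
The proof ends as in 3.1. □

Theorem 1 and Proposition 2 together give the following.

**Corollary 3.1.** *For every even integer $p\ge4$ there is a trigonometric subsystem which is superdemocratic but not quasi-greedy in $L_p$.*

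## 4. Application to additive energy

For a finite $A\subset\mathbb Z$ let $\mathsf E(A)$ be the number of solutions of $n_1+n_2=n_3+n_4$ in $A$. For a finite nonempty $\Lambda\subset\mathbb Z$ consider the normalized hereditary and weighted energies
$$\mathsf H(\Lambda):=\max_{\emptyset\ne A\subset\Lambda}\frac{\mathsf E(A)}{(\#A)^2},\qquad\mathsf W(\Lambda):=\max_a\sum_{n_1+n_2=n_3+n_4}a_{n_1}a_{n_2}a_{n_3}a_{n_4}.$$
The second maximum is over nonnegative unit vectors $a\in\ell_2(\Lambda)$, so $\mathsf W(\Lambda)$ is the fourth power of the $\Lambda(4)$ constant.

It is well known that these two quantities agree up to logarithmic factors; compare [DGIM]. Indeed, for $\#\Lambda\le m$ and $m\ge2$, the proof of (3.2) gives
$$\mathsf H(\Lambda)\le\mathsf W(\Lambda)\le C(\log m)^2\,\mathsf H(\Lambda).$$
The exponent $2$ is the best possible.

**Proposition 4.1.** *There are absolute constants $c,C>0$ such that for every $m\ge16$ some set $\Lambda$ of at most $m$ integers satisfies*
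$$\mathsf H(\Lambda)\le C,\qquad\mathsf W(\Lambda)\ge c\,\frac{(\log m)^2}{(\log\log m)^{10}} .$$

*Proof.* For large $m$ take $p=4$ and the set $\Lambda_n$ chosen in 2.6, and use (2.11), (2.12), (2.16) and (2.17). For the remaining $m$ take a single point and decrease $c$ if necessary. □
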